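# Variance Limits of Portfolio Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang and Zhang (2025) measure the gain from transfer learning by the sampling variance of the Sharpe ratio that an estimated portfolio earns. We determine how small this variance can be, for independent datasets of i.i.d. returns from an exponential family such as the Gaussian. With a fixed number of assets, the answer is all or nothing. Consider a class of markets defined by requiring a fixed benchmark to earn more than a fraction $\kappa$ of the maximum Sharpe ratio, and suppose the optimal portfolio holds every asset. The benchmark has variance zero. Any strategy that guarantees a larger expected fraction has, asymptotically and somewhere in the class, at least the variance obtained by pooling the informative data. In this sense the reduction factor $1/(M+1)^2$ from $M$ identical sources is optimal, and forward validation with a fixed number of blocks misses it. For Gaussian returns and asymptotically optimal strategies, we also prove a finite-sample bound that is sharp when the number of assets $d$ and the sample size $n$ satisfy $d\log n=o(n)$.

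---

An estimated portfolio depends on the sample, so the Sharpe ratio it earns in the true market is random. Wang, Zhang and Zhang (2025) use the variance of this ratio to quantify the benefit of borrowing data from other markets. Their Proposition 1 states that averaging the portfolios of a target and $M$ identically distributed sources divides the variance by $(M+1)^2$. Their Theorem 3 states that weights chosen by forward validation asymptotically do not increase it. Neither result says whether another strategy could do better.

Classical efficiency theory does not settle this question. It bounds expected losses, whereas a variance can be reduced by making the loss larger and more predictable. A portfolio that ignores the data has variance zero. One might therefore expect a smooth frontier along which expected performance is exchanged for stability.

In this article we show that the worst-case frontier can be a single jump. We work with independent datasets of i.i.d. exponential-family returns and obtain four results. The first three treat a fixed number of assets.

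1. Averaged over nearby markets, the variance of an asymptotically optimal strategy is that of the pooled strategy plus the variance of the difference between their Sharpe ratios.
2. Giving up asymptotic optimality does not help. On the benchmark classes described in the abstract, any fixed improvement on the benchmark's guarantee already costs the full pooled variance.
3. The best variance ratio relative to no transfer is therefore $(N_0/n)^2$, where $N_0$ is the target sample size and $n$ is the total size of the informative datasets. A screening rule attains it when the other sources are separated from the target. Forward validation with a fixed number of blocks does not, even with identical sources.
4. For Gaussian returns, a finite-sample inequality gives the same constant for asymptotically optimal strategies when $d/n\to0$. It is attained when $d\log n/n\to0$.

The closest earlier lower bound that we know is due to Lam (2021). He shows that the optimality gap of empirical optimization is smallest in increasing convex order among solutions that share its influence function and add a vanishing deterministic bias. We assume no expansion, smoothness or rate for the competing strategy, and our second result does not assume consistency. Kan, Wang and Zheng (2024) derive the distribution of the out-of-sample Sharpe ratio of the sample tangency portfolio. Lassance, Martín-Utrera and Simaan (2024) balance the mean and volatility of out-of-sample utility within families of portfolio combinations. Derumigny and Schmidt-Hieber (2023) bound the variance of an estimator, rather than of its loss, under bias constraints. Recent lower bounds for transfer learning concern mean squared error (Chakraborty and Maity 2026) or interval length (Meng and Li 2026).

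Our proofs use the second-order scores of Bhattacharyya (1946), integration by parts against a prior as in the van Trees inequality (Gill and Levit 1995), and the $\chi^2$ change-of-measure bound discussed by Derumigny and Schmidt-Hieber (2023). The additional step is geometric. A strategy with small variance must converge to a Lipschitz rule, and a degree argument forces that rule to be exactly optimal on a set of positive measure.

Section 1 describes the model, Section 2 states the lower bounds, Section 3 applies them to transfer strategies, and Section 4 concludes. The proofs are in the Appendix.

## 1 Model framework

There are $d\ge2$ assets, and portfolios lie in the simplex $\Phi=\{\phi\in[0,1]^d:\sum_j\phi_j=1\}$. Dataset $0$ is the target, datasets $1,\dots,M$ are the sources, and dataset $m$ has $N_m$ observations. We keep $M$ fixed. We also keep $d$ fixed except in Theorem 4. For an excess return vector $r$, let $T(r)=(r,\operatorname{vech}rr^\top)\in\mathbb R^q$.

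**Assumption 1.** The target law belongs to a family $dP_\theta=\exp\{\theta^\top T-\Lambda(\theta)\}\,d\nu$. The set $\Theta$ is the nonempty interior of the natural parameter space, and $V(\theta)=\operatorname{Cov}_\theta T$ is nonsingular.

Lebesgue measure $\nu$ gives all nondegenerate Gaussian laws. One may also take for $\nu$ any sub-Gaussian return distribution that is not supported on a quadric. The map $\theta\mapsto\tau(\theta)=E_\theta T$ is a diffeomorphism onto an open set, with derivative $V$ (Brown 1986). Thus the mean $\mu$ and covariance $\Sigma$ of the returns are smooth coordinates on $\Theta$.

**Assumption 2.** All observations are independent, and they are identically distributed within each dataset. The datasets in a fixed set $\mathcal D\ni0$ have law $P_\theta$, and the laws of the others do not depend on $\theta$. The ratios $N_m/N_0$ are bounded away from $0$ and $\infty$.

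We call the datasets in $\mathcal D$ informative and put $n=\sum_{m\in\mathcal D}N_m$. A *strategy* is any sequence $\hat\phi_n$ of measurable, possibly randomized, functions of the data with values in $\Phi$. It may know $\mathcal D$ and the laws of the other sources. Define

$$
f(\theta,\phi)=\frac{\mu^\top\phi}{\sqrt{\phi^\top\Sigma\phi}},\qquad L_n=f(\theta,\hat\phi_n),\qquad W_n(\theta)=n^2\operatorname{Var}_\theta L_n,
$$

and let $S(\theta)=\max_{\phi\in\Phi}f(\theta,\phi)$. When $S>0$, the maximizer $\phi^*(\theta)$ is unique. A strategy is *asymptotically optimal* at $\theta$ if $L_n\to S(\theta)$ in probability.

A market $\theta$ is *regular* if, throughout a neighborhood of it, $S>0$ and $\phi^*$ holds the same set $\mathcal I$ of $k\ge2$ assets. On that neighborhood $\phi^*_{\mathcal I}\propto\Sigma_{\mathcal I\mathcal I}^{-1}\mu_{\mathcal I}$, so $\phi^*$ is smooth. Put $u(\phi)=\Sigma^{1/2}\phi/\|\Sigma^{1/2}\phi\|$. For portfolios supported on $\mathcal I$,

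$$
S(\theta)-f(\theta,\phi)=\tfrac12S(\theta)\|u(\phi)-u(\phi^*)\|^2\asymp\|\phi-\phi^*\|^2, \tag{1}
$$

with locally uniform constants.

### 1.1 A motivation example

A lower bound cannot hold market by market, even for asymptotically optimal strategies.

**Proposition 1.** *Under Assumptions 1–2, there is a strategy that uses only target data, is asymptotically optimal at every regular market, and satisfies $\operatorname{Var}_\theta L_n=O(n^{-a})$ for every $a>0$ at almost every regular market.*

The strategy rounds the sample moments to a slowly shrinking grid, which moves its variance to markets near the cell walls. For expected quadratic loss, superefficiency is confined to a null set (Le Cam 1953). For the variance of the loss it can occur almost everywhere. We must therefore compare strategies through averages or suprema over open sets.

### 1.2 The pooled strategy

A *sample-optimal* portfolio maximizes the sample Sharpe ratio over $\Phi$. The *Non-transfer* strategy computes it from the target data, and the *pooled* strategy computes it from all $n$ informative observations. Denote their true Sharpe ratios by $L^{\rm NT}_n$ and $L^{\rm pool}_n$.

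Let $\bar T$ be the average of $T$ over the informative observations and $Z=\sqrt n(\bar T-\tau)$. At a regular market define

$$
G=-\nabla^2_\vartheta f(\theta,\phi^*(\vartheta))\big|_{\vartheta=\theta},\qquad A=V^{-1}GV^{-1},\qquad v(\theta)=\tfrac12\operatorname{tr}(AG).
$$

By (1), $G$ is positive semidefinite of rank $k-1$, so $v>0$.

**Proposition 2.** *Under Assumptions 1–2, uniformly on compact sets of regular markets,*

$$
E_\theta\big\{n(L_n^{\rm pool}-S)+\tfrac12Z^\top AZ\big\}^2\to0. \tag{2}
$$

*Both $n^2\operatorname{Var}_\theta L^{\rm pool}_n$ and $N_0^2\operatorname{Var}_\theta L_n^{\rm NT}$ converge to $v(\theta)$, with the same uniformity. For Gaussian returns,*

$$
v=\frac{(k-1)(1+S^2)^2}{2S^2}.
$$

See Appendix A for the proofs of Propositions 1 and 2.

## 2 Asymptotic properties

We begin with asymptotically optimal strategies.

**Theorem 1.** *Suppose Assumptions 1–2 hold and a strategy is asymptotically optimal throughout an open set $U$ of regular markets. For every smooth probability density $\lambda$ with compact support in $U$,*

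$$
\int\lambda W_n=\int\lambda v+(1+o(1))\int\lambda\,n^2\operatorname{Var}_\theta(L_n-L_n^{\rm pool})+o(1).
$$

Pooling is thus efficient for the variance. A competitor matches it only if its Sharpe ratio equals the pooled one up to a nonrandom shift and an error of smaller order than $1/n$. See Appendix B for the proof.

We next drop asymptotic optimality and describe all strategies whose variance is uniformly of order $n^{-2}$.

**Theorem 2.** *Suppose Assumptions 1–2 hold, $U$ is an open set of regular markets, and $\sup_UW_n$ is bounded along a subsequence. Along a further subsequence, there is a locally Lipschitz map $\psi:U\to\Phi$ such that:*

*(i) $E_\theta\|\hat\phi_n-\psi(\theta)\|\to0$ locally uniformly;*

*(ii) $f_\phi(\theta,\psi(\theta))\,D\psi(\theta)=0$ almost everywhere;*

*(iii) $\liminf\int_F(W_n-v)\ge0$ for every compact $F\subset\{\psi=\phi^*\}$.*

Part (ii) says that the limiting rule satisfies the first-order condition for optimality in every direction in which it responds to the market. A constant portfolio meets this requirement because it never responds. We now show that a rule that improves on the constant's guarantee must somewhere respond in all directions.

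Fix a benchmark $\phi^\circ\in\Phi$, a number $\kappa\in(0,1)$, and a nonempty open set $O$ of pairs $(s,\Sigma)$ with $s>0$. Define

$$
U_\kappa=\Big\{(\mu,\Sigma):\ \big(\sqrt{\mu^\top\Sigma^{-1}\mu},\,\Sigma\big)\in O,\quad \frac{\mu^\top\phi^\circ}{\sqrt{\phi^{\circ\top}\Sigma\phi^\circ}}>\kappa\sqrt{\mu^\top\Sigma^{-1}\mu}\Big\}.
$$

**Assumption 3.** The closure of $U_\kappa$ is a compact set of regular markets in $\Theta$ whose optimal portfolios hold all $d$ assets.

Under this assumption $S=\sqrt{\mu^\top\Sigma^{-1}\mu}$ on $U_\kappa$, and the benchmark guarantees exactly the fraction $\kappa$ of $S$. Every regular market with $k=d$ has arbitrarily small neighborhoods of this form. Take its optimal portfolio as $\phi^\circ$, with $\kappa$ near one and $O$ small.

**Theorem 3.** *Under Assumptions 1–3, every strategy satisfies*

$$
\liminf_n\inf_{\theta\in U_\kappa}\frac{E_\theta L_n}{S(\theta)}>\kappa\quad\Longrightarrow\quad\liminf_n\sup_{\theta\in U_\kappa}\frac{W_n(\theta)}{v(\theta)}\ge1 .
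$$

This determines the whole asymptotic frontier. If the investor requires an expected fraction $\gamma$ of the maximum Sharpe ratio throughout $U_\kappa$, the smallest worst-case value of $W_n/v$ is

$$
0\quad\text{for }\gamma\le\kappa,\qquad\qquad 1\quad\text{for }\kappa<\gamma\le1 .
$$

The benchmark attains the first value and pooling attains the second. See Appendix C for the proofs of Theorems 2 and 3.

Wang, Zhang and Zhang (2025) also let $d$ diverge, which calls for a finite-sample bound. For $s>0$ and a unit vector $\omega\in\mathbb R^d$, consider the market

$$
r\sim N(\rho\omega,\ I_d-\rho^2\omega\omega^\top),\qquad \rho=s/\sqrt{1+s^2}. \tag{3}
$$

Let $\lambda_d$ be the density on the unit sphere of $x/\|x\|$, where $x_1,\dots,x_d$ are independent with density $2\sin^2(\pi x)$ on $[1,2]$. On its support $\omega_j\ge1/(2\sqrt d)$, the optimal portfolio is proportional to $\omega$, and $S=s$. The covariance eigenvalues are $1$ and $1/(1+s^2)$. For fixed $s$, these markets meet the moment and eigenvalue conditions of their Proposition 1. Put $v_d=(d-1)(1+s^2)^2/(2s^2)$.

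**Theorem 4.** *Suppose Assumption 2 holds with the target law (3).*

*(i) For all $n\ge1$, $d\ge2$ and $s>0$, and every strategy, even one that sells short,*

$$
\int\lambda_dW_n\ \ge\ v_d\left[\frac{(1-45\sqrt\varepsilon)_+}{1+(1+19/s)\sqrt{d/n}}\right]^2,\qquad \varepsilon=1-\frac1s\int\lambda_d\,E_\omega L_n .
$$

*(ii) If $s$ is fixed and $d\log n/n\to0$, the long-only pooled strategy has $\varepsilon\to0$ and $W_n/v_d\to1$ uniformly on the support of $\lambda_d$.*

For fixed $s$, no strategy with $\varepsilon\to0$ can therefore lower the constant $v_d$ when $d/n\to0$. See Appendix D for the proof.

## 3 Applications

Let $\bar T_m$ be the average of $T$ in dataset $m$. The *screening* strategy merges the datasets with $\|\bar T_m-\bar T_0\|\le N_0^{-1/4}$ and holds their sample-optimal portfolio. It does not need to know $\mathcal D$.

**Corollary 1.** *Suppose Assumptions 1–2 hold, and let $U$ be a nonempty open set whose closure $\bar U$ is a compact set of regular markets. Suppose that a strategy is asymptotically optimal on $U$, or that $U=U_\kappa$ and the strategy satisfy the hypotheses of Theorem 3. Then*

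$$
\liminf_n\ \Big(\frac n{N_0}\Big)^2\sup_{\theta\in U}\frac{\operatorname{Var}_\theta L_n}{\operatorname{Var}_\theta L_n^{\rm NT}}\ge1 .
$$

*Screening attains equality if each uninformative source has a fixed law with all moments finite and with $ET\notin\tau(\bar U)$.*

With $M$ identical sources of the target's size, the optimal factor is $1/(M+1)^2$. With no informative source it is $1$. So neither factor reported by Wang, Zhang and Zhang (2025) can be lowered in these cases.

Their algorithm, however, can be improved. It splits each dataset into $K$ consecutive blocks. Let $\hat\phi_{m,i}$ be the sample-optimal portfolio from the first $i$ blocks of dataset $m$. The weights $\hat w$ maximize, over the probability simplex, the sum over $i<K$ of the sample Sharpe ratio of $\sum_mw_m\hat\phi_{m,i}$ in target block $i+1$. The final portfolio is $\sum_m\hat w_m\hat\phi_{m,K}$. Their main simulations use $K=5$.

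**Proposition 3.** *Suppose Assumptions 1–2 hold with $\mathcal D=\{0,\dots,M\}$, $M\ge1$ and $N_0=\dots=N_M=Kh$, where $K\ge2$ is fixed. For every smooth density $\lambda$ with compact support in the regular markets, forward validation satisfies $\liminf_n\int\lambda(W_n-v)>0$.*

The weights remain random in the limit, and Theorem 1 converts that randomness into excess variance. See Appendix E for the proofs.

## 4 Conclusion

On the benchmark classes studied here, an investor can ignore the data and have no sampling variance, or improve on the benchmark's guarantee and bear at least the pooled variance. Source markets lower that variance by the square of the ratio of sample sizes and no further.

The all-or-nothing law is proved only for fixed $d$ and for markets in which every asset is held. With binding short-sale constraints, our bounds require optimality on a set of positive measure. We do not treat dependent data, and screening is not claimed to be efficient uniformly over sources that approach the target.

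## Appendix

Throughout, $C$ denotes a constant that does not depend on $n$. Uninformative data and randomization have a law free of $\theta$, so they contribute nothing to scores or likelihood ratios. On compact subsets of $\Theta$, the function $f$ and its derivatives are bounded, and every moment of $Z$ is bounded uniformly in $n$. Hence, uniformly on such sets,

$$
P_\theta(\|\bar T-\tau\|>n^{-2/5})=O(n^{-a})\quad\text{for every }a>0. \tag{4}
$$

The same bound holds for each informative dataset separately.

We use four facts about Lipschitz maps (Evans and Gariepy 2015). They are differentiable almost everywhere. That derivative is also the distributional derivative. Two such maps have equal derivatives almost everywhere on the set where they agree. A Lipschitz map between spaces of equal dimension whose Jacobian vanishes almost everywhere has a null image.

### A. Proofs of Propositions 1 and 2

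*Proposition 1.* Let $j=\lfloor(\log_2N_0)/8\rfloor$ and partition $\mathbb R^q$ into dyadic cubes of side $2^{-j}$. Hold the optimal portfolio for the moments at the center of the cube containing $\bar T_0$. Use equal weights if this portfolio is undefined. The center converges in probability to $\tau$, so the strategy is asymptotically optimal at every regular market.

Within any unit cube, the points closer than $4^{-j}$ to a wall of the level-$j$ grid have measure $O(2^{-j})$. By the Borel–Cantelli lemma, almost every $\tau$ lies at distance at least $4^{-j}\ge N_0^{-1/4}$ from the walls for all large $j$. At such a point, (4) shows that the portfolio equals a nonrandom vector with probability $1-O(n^{-a})$. Since $L_n$ is bounded, its variance is $O(n^{-a})$. ∎

*Proposition 2.* On the event $\|\bar T-\tau\|\le n^{-2/5}$, the pooled portfolio is $\phi^*(\tau^{-1}(\bar T))$ for large $n$. Rescaling the sample covariance does not affect it. The function $t\mapsto f(\theta,\phi^*(\tau^{-1}(t)))$ has gradient zero and Hessian $-A$ at $t=\tau$. Taylor's theorem bounds the expression in braces in (2) by $Cn\|\bar T-\tau\|^3\le Cn^{-1/5}$. The complementary event is negligible by (4) and the moment bounds.

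Expanding fourth moments gives $\operatorname{Var}(\frac12Z^\top AZ)=\frac12\operatorname{tr}\{(AV)^2\}+O(1/n)=v+O(1/n)$. This proves the variance limit. The Non-transfer strategy is the case $\mathcal D=\{0\}$.

For Gaussian returns, transform the held assets so that $\Sigma=I_k$ and $\mu=Se_1$. Then

$$
\hat\Sigma^{-1}\hat\mu=\mu+(\hat\mu-\mu)-(\hat\Sigma-I_k)\mu+O_p(1/n).
$$

Its last $k-1$ coordinates, multiplied by $\sqrt n$, converge to independent $N(0,1+S^2)$ variables. By (1), $n(S-L_n^{\rm pool})$ converges in law to $(1+S^2)\chi^2_{k-1}/(2S)$. By (2), the variance of this limit is $v$. ∎

### B. Proof of Theorem 1

Define

$$
Q_n=-\tfrac12\{Z^\top AZ-\operatorname{tr}(AV)\},\qquad C_n(\theta)=nE_\theta[L_n(ZZ^\top-V)].
$$

Then $2\operatorname{Cov}(nL_n,Q_n)=-\operatorname{tr}(AC_n)$ and $\operatorname{Var}Q_n=v+o(1)$. Hence, locally uniformly on regular markets,

$$
W_n=\operatorname{Var}_\theta(nL_n-Q_n)-\operatorname{tr}(AC_n)-v+o(1). \tag{5}
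$$

The following lemma identifies the limit of $C_n$.

**Lemma 1.** *Let $U$ be an open set of regular markets. Suppose that $\hat\phi_n\to\psi(\theta)$ in probability for each $\theta\in U$, where $\psi$ is locally Lipschitz and $f_\phi(\theta,\psi)D\psi=0$ almost everywhere. Then $C_n\to-f_{\theta\phi}(\theta,\psi)D\psi$ in the sense of distributions. The limit equals $-G$ almost everywhere on $\{\psi=\phi^*\}$.*

*Proof.* Write $f_j$ and $f_{jl}$ for derivatives in $\theta$ with $\phi$ fixed. Let $R_n$, $R_{n,j}$ and $R_{n,jl}$ be the expectations under $\theta$ of $f$, $f_j$ and $f_{jl}$ evaluated at $(\theta,\hat\phi_n)$. The sample density $p_\theta$ satisfies $\nabla p_\theta=\sqrt nZp_\theta$ and $\nabla^2p_\theta=n(ZZ^\top-V)p_\theta$. Differentiating under the integral gives

$$
\partial_jR_n=R_{n,j}+\sqrt n\,E_\theta[L_nZ_j], \tag{6}
$$

$$
(C_n)_{jl}=\partial_j\partial_lR_n-\partial_jR_{n,l}-\partial_lR_{n,j}+R_{n,jl}. \tag{7}
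$$

By bounded convergence, $R_n$, $R_{n,j}$ and $R_{n,jl}$ converge in $L^1_{\rm loc}$ to $R=f(\theta,\psi)$, $R_j=f_j(\theta,\psi)$ and $R_{jl}=f_{jl}(\theta,\psi)$. The hypothesis on $\psi$ gives $\partial_lR=R_l$. Thus the first two terms of (7) cancel in the distributional limit. What remains is

$$
R_{jl}-\partial_lR_j=-\sum_af_{\theta_j\phi_a}(\theta,\psi)\,\partial_l\psi_a .
$$

On $\{\psi=\phi^*\}$ we have $D\psi=D\phi^*$ almost everywhere. Finally, $\nabla_\vartheta f(\theta,\phi^*(\vartheta))$ vanishes on the diagonal $\vartheta=\theta$. Differentiating along the diagonal gives $f_{\theta\phi}D\phi^*=G$. ∎

Under the hypothesis of Theorem 1, compactness of $\Phi$ and uniqueness of the maximizer give $\hat\phi_n\to\phi^*(\theta)$ in probability. Lemma 1 applies with $\psi=\phi^*$. Testing against the smooth matrix $\lambda A$ yields $-\int\lambda\operatorname{tr}(AC_n)\to2\int\lambda v$. By (5),

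$$
\int\lambda W_n=\int\lambda v+a_n+o(1),\qquad a_n=\int\lambda\operatorname{Var}_\theta(nL_n-Q_n).
$$

Put $b_n=\int\lambda n^2\operatorname{Var}_\theta(L_n-L_n^{\rm pool})$. By (2) and the triangle inequality, $\delta_n=|\sqrt{a_n}-\sqrt{b_n}|\to0$. Therefore $|a_n-b_n|\le\delta_n(1+b_n)+\delta_n^2$, which proves the theorem. ∎

### C. Proofs of Theorems 2 and 3

*Theorem 2(i).* Fix a closed ball $B\subset U$ and $\theta\in B$. Put $\theta^0=\theta$, and let $\theta^j$ be the market with moments $(\mu+n^{-1/2}e_j,\Sigma)$ for $j=1,\dots,d$. For large $n$ these markets lie in $U$, within $Cn^{-1/2}$ of $\theta$.

Let $\|\vartheta-\theta\|\le n^{-1/2}$. The likelihood ratio of $\vartheta$ to $\theta^j$ has second moment, under $\theta^j$, equal to

$$
\exp\big[n\{\Lambda(2\vartheta-\theta^j)-2\Lambda(\vartheta)+\Lambda(\theta^j)\}\big]\le C .
$$

The Cauchy–Schwarz inequality and the bound on $W_n(\theta^j)$ give

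$$
E_\vartheta\big|f(\theta^j,\hat\phi_n)-R_n(\theta^j)\big|\le C/n,\qquad j=0,\dots,d. \tag{8}
$$

The Sharpe ratio is linear in $\mu$. With $y(\phi)=\phi/\sqrt{\phi^\top\Sigma\phi}$, we have exactly

$$
f(\theta^j,\phi)-f(\theta^0,\phi)=n^{-1/2}y_j(\phi).
$$

So (8) yields a nonrandom vector $c_n(\theta)$, independent of $\vartheta$, with $E_\vartheta\|y(\hat\phi_n)-c_n(\theta)\|\le Cn^{-1/2}$.

The inverse map $\phi=y/\sum_jy_j$ is Lipschitz on $y(\Phi)$, uniformly over $B$. Hence independent copies of $\hat\phi_n$ drawn under $\vartheta$ and under $\theta$ have expected distance at most $Cn^{-1/2}$. Writing $\psi_n(\theta)=E_\theta\hat\phi_n$, Jensen's inequality gives

$$
E_\vartheta\|\hat\phi_n-\psi_n(\theta)\|\le Cn^{-1/2}. \tag{9}
$$

Chaining (9) along segments shows that $\|\psi_n(\vartheta)-\psi_n(\theta)\|\le C(\|\vartheta-\theta\|+n^{-1/2})$ for all $\vartheta,\theta\in B$. The Arzelà–Ascoli diagonal argument gives a subsequence along which $\psi_n$ converges locally uniformly on $U$ to a locally Lipschitz map $\psi$. Taking $\vartheta=\theta$ in (9) proves (i).

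*Theorem 2(ii).* The last term in (6) is a covariance, so it is locally bounded by $C\sqrt{W_n/n}\to0$. Passing to the limit gives $\partial_j\{f(\theta,\psi(\theta))\}=f_j(\theta,\psi(\theta))$ in distributions, and hence almost everywhere. The chain rule gives (ii).

*Theorem 2(iii).* Lemma 1 now applies. The Cauchy–Schwarz inequality gives $\|C_n\|\le C\sqrt{W_n}$ locally, so $C_n$ is locally bounded. Its distributional convergence therefore extends to bounded measurable test functions with compact support. Testing against $A\mathbf 1_F$ gives $-\int_F\operatorname{tr}(AC_n)\to2\int_Fv$. Dropping the nonnegative first term on the right of (5) proves (iii). ∎

*Theorem 3.* Suppose the conclusion fails. Along a subsequence, $W_n\le(1-\delta)v$ on $U_\kappa$ for some $\delta>0$. Since $v$ is bounded there, Theorem 2 provides a limiting rule $\psi$. By hypothesis and Theorem 2(i), there is $\kappa'>\kappa$ such that $f(\theta,\psi(\theta))\ge\kappa'S(\theta)$ on $U_\kappa$.

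*Step 1: the rule covers an open set of portfolios.* Fix $(s,\Sigma)\in O$ and write $\mu=s\Sigma^{1/2}\omega$ with $\|\omega\|=1$. Then $f(\theta,\phi)=s\,\omega^\top u(\phi)$. The corresponding slice of $U_\kappa$ is the spherical cap $\angle(\omega,u^\circ)<\alpha$, where $u^\circ=u(\phi^\circ)$ and $\alpha=\arccos\kappa<\pi/2$. On this cap, the locally Lipschitz map $\Psi(\omega)=u(\psi(\theta))$ satisfies

$$
\angle(\Psi(\omega),\omega)\le\alpha':=\arccos\kappa'<\alpha .
$$

Choose $\beta\in(\alpha',\alpha)$ and let $B$ be the open cap of radius $\beta$ about $u^\circ$. Take any $z$ with $\angle(z,u^\circ)<\beta-\alpha'$.

Deform the identity into $\Psi$ along short great-circle arcs. On $\bar B$ this homotopy avoids $-u^\circ$, because $\beta+\alpha'<\pi$. Stereographic projection from $-u^\circ$ therefore places it in $\mathbb R^{d-1}$. On $\partial B$ it avoids $z$, because $\angle(\omega,z)>\alpha'$ there. Homotopy invariance of the Brouwer degree gives $\deg(\Psi,B,z)=1$, so $z\in\Psi(B)$. Thus $\Psi(B)$ contains an open cap.

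*Step 2: the rule is optimal on a set of positive measure.* Suppose $D\psi$ had rank less than $d-1$ almost everywhere. By Fubini's theorem in the coordinates $(s,\Sigma,\omega)$, there would be a slice on which the Jacobian of $\Psi$ vanishes almost everywhere. Then $\Psi(B)$ would be null, contradicting Step 1. So $D\psi$ has rank $d-1$ on a set of positive measure.

At almost every point of this set, Theorem 2(ii) shows that $f_\phi(\theta,\psi)$ is orthogonal to the hyperplane $\{x:\sum_jx_j=0\}$. It is also orthogonal to $\psi$, since $f$ is homogeneous of degree zero in $\phi$. Hence $f_\phi(\theta,\psi)=0$, that is,

$$
\mu=\frac{\mu^\top\psi}{\psi^\top\Sigma\psi}\,\Sigma\psi .
$$

As $\mu^\top\psi>0$, this means $\psi=\phi^*$.

*Step 3: contradiction.* Choose a compact $F\subset\{\psi=\phi^*\}$ of positive measure. Theorem 2(iii) contradicts $\int_F(W_n-v)\le-\delta\int_Fv<0$. ∎

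### D. Proof of Theorem 4

Write $p=d-1$, $\lambda=\lambda_d$ and $L=L_n$. The operators $\nabla$ and $\Delta$ are the gradient and Laplacian in $\omega$ on the unit sphere.

*Step 1: derivatives of the Sharpe ratio.* With $t=\omega^\top\hat\phi_n/\|\hat\phi_n\|$, we have $L=F(t)$, where $F(t)=\rho t/\sqrt{1-\rho^2t^2}$. In particular $|L|\le s$. Direct calculation gives

$$
F'=\rho(1+L^2)^{3/2},\qquad F''=3\rho^2L(1+L^2)^2,\qquad \rho^2(1-t^2)(1+L^2)=\frac{s^2-L^2}{1+s^2}.
$$

Holding the data fixed, $\Delta L=(1-t^2)F''-ptF'$ and $\|\nabla L\|^2=(1-t^2)F'^2$. Therefore

$$
-\Delta L=L(1+L^2)\Big\{p-3\,\frac{s^2-L^2}{1+s^2}\Big\}\ge p(1+s^2)\{s-9(s-L)\}, \tag{10}
$$

$$
\|\nabla L\|^2=(1+L^2)^2\,\frac{s^2-L^2}{1+s^2}\le2s(1+s^2)(s-L). \tag{11}
$$

Here we used $s^2-L^2\le2s(s-L)$, and the bound $3(1+s^2)$ for the derivative of $L(1+L^2)$ on $[-s,s]$.

*Step 2: scores.* For one observation, put $x=\omega^\top r$ and $r_\perp=r-x\omega$. Up to terms free of $\omega$, the log density is $g(x)=\rho x-\frac12s^2(x-\rho)^2$. Under $\omega$, we have $x=\sigma(s+\xi)$, where $\sigma^2=1/(1+s^2)$ and $\xi\sim N(0,1)$. The vector $r_\perp$ is independent of $\xi$ and standard normal on $\omega^\perp$.

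The score is $b_1=g'(x)r_\perp$ with $g'(x)=s\sigma(1-s\xi)$, so its covariance is $s^2I_p$. The Laplacian of the density, divided by the density, is

$$
H_1=(g'^2+g'')\|r_\perp\|^2-pxg'=a(\xi)(\|r_\perp\|^2-p)+ps\{s(\xi^2-1)-\xi\},
$$

where $a(\xi)=s^3\sigma^2\{s(\xi^2-1)-2\xi\}$. The two terms are uncorrelated, and $Ea^2=2s^6(2+s^2)/(1+s^2)^2\le2s^4$. Thus $EH_1^2\le4ps^4+p^2s^2(1+2s^2)$.

For the whole sample, the corresponding quantities are $b=\sum_ib_i$ and $H=\sum_iH_i+\sum_{i\ne j}b_i^\top b_j$. Both have mean zero, and the two sums in $H$ are orthogonal. Hence

$$
\operatorname{Cov}(b)=ns^2I_p,\qquad EH^2=nEH_1^2+2n(n-1)ps^4\le nps^2\{2(n+d)s^2+p\}. \tag{12}
$$

*Step 3: the prior.* Let $\tilde\lambda$ be the product density on $[1,2]^d$ that defines $\lambda$. It is $C^1$ on $\mathbb R^d$, and each factor has Fisher information $4\pi^2$. Since $\lambda(\omega)=\int_0^\infty\tilde\lambda(\varrho\omega)\varrho^{d-1}d\varrho$, the Cauchy–Schwarz inequality gives

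$$
J:=\int\frac{\|\nabla\lambda\|^2}{\lambda}\le\int\|x\|^2\frac{\|D\tilde\lambda(x)\|^2}{\tilde\lambda(x)}\,dx\le16\pi^2d^2\le(8\pi p)^2 .
$$

*Step 4: proof of (i).* Integrate by parts twice on the sphere with the data fixed, and then integrate over the data. This gives

$$
\int\lambda\,E[LH]=\int\lambda\,E[\Delta L]+\int\nabla\lambda^\top\{E[\nabla L]-E[Lb]\}.
$$

Both $E[LH]$ and $E[Lb]$ are covariances. Put $\bar V=\int\lambda\operatorname{Var}_\omega L$. Applying (10)–(12) and the Cauchy–Schwarz inequality, and dividing by $s$, we obtain

$$
p(1+s^2)(1-9\varepsilon)\le\sqrt{np\{2(n+d)s^2+p\}\bar V}+8\pi p\Big\{\sqrt{2(1+s^2)\varepsilon}+\sqrt{n\bar V}\Big\}.
$$

We may assume $\varepsilon\le1$, since the claim is otherwise trivial. Using $9+8\pi\sqrt2<45$ and $(1+8\pi)/\sqrt2<19$, we get

$$
p(1+s^2)(1-45\sqrt\varepsilon)\le ns\sqrt{2p\bar V}\,\big\{1+(1+19/s)\sqrt{d/n}\big\}.
$$

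This is (i).

*Step 5: the unconstrained sample portfolio.* Let $\tilde\phi=\hat\Sigma^{-1}\hat\mu$, with true Sharpe ratio $\tilde L$. We use a variant of the stochastic representation of Kan, Wang and Zheng (2024). The vector $\Sigma^{1/2}\tilde\phi$ is a positive multiple of $\mathcal W^{-1}y$. Here $y\sim N(s\sqrt n\,\omega,I_d)$, and $\mathcal W$ is an independent standard Wishart matrix with $n-1$ degrees of freedom.

Given $y$, the distribution theory of partitioned Wishart matrices (Muirhead 1982, chap. 3) shows that $\mathcal W^{-1}y$ is a positive multiple of $y/\|y\|+\zeta/\sqrt{\chi^2_{n-p}}$. The vector $\zeta$ is standard normal on $y^\perp$ and independent of the chi-square. Therefore

$$
\tilde L/s=\cos\alpha\cos\beta+\gamma\sin\alpha\sin\beta ,
$$

with $\alpha,\beta,\gamma$ independent. Here $\alpha=\angle(y,\omega)$, $\tan^2\beta=\chi_p^2/\chi^2_{n-p}$ is a ratio of independent chi-squares, $E\gamma=0$ and $E\gamma^2=1/p$. The law of $\tilde L$ does not depend on $\omega$.

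Outside an event of probability at most $e^{-ns^2/8}$, we have $\cos\alpha=(1+X)^{-1/2}$, where

$$
X=\chi_p^2\big/\max(s\sqrt n+\xi,\ s\sqrt n/2)^2
$$

and $\xi$ is an independent standard normal variable. Since $p/n\to0$,

$$
EX\sim\frac p{ns^2},\qquad \operatorname{Var}X=(1+o(1))\frac{2p}{n^2s^4}+O\Big(\frac{p^2}{n^3}\Big)\sim\frac{2p}{n^2s^4}.
$$

Likewise $E\tan^2\beta\sim p/n$ and $\operatorname{Var}\tan^2\beta\sim2p/n^2$. The function $(1+x)^{-1/2}$ is $\frac12$-Lipschitz on $[0,\infty)$, and $\sin^2\le\tan^2$. Independence and $|\cos|\le1$ then give

$$
\operatorname{Var}(\tilde L/s)\le\operatorname{Var}\cos\alpha+\operatorname{Var}\cos\beta+\frac{E\sin^2\alpha\,E\sin^2\beta}{p}\le(1+o(1))\frac p{2n^2}\Big(\frac1{s^4}+1+\frac2{s^2}\Big).
$$

Thus $n^2\operatorname{Var}\tilde L\le(1+o(1))v_d$. Also $E\tilde L\to s$, so (i) gives the reverse inequality.

*Step 6: the constraints rarely bind.* Write $u(\tilde\phi)=\omega\cos\delta+e\sin\delta$. Then $\delta\le\alpha+\beta$, and by rotation invariance $e$ is uniform on the unit sphere of $\omega^\perp$. The portfolio $\tilde\phi$ is a positive multiple of $\sqrt{1+s^2}\,\omega\cos\delta+e\sin\delta$.

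Chi-square tail bounds and spherical concentration show that, with probability $1-O(n^{-3})$,

$$
\delta^2\le C\,\frac{d+\log n}{n},\qquad \max_je_j^2\le C\min\Big(1,\frac{\log n}{d}\Big).
$$

On this event $d\,\delta^2\max_je_j^2\le Cd\log n/n\to0$. Since $\omega_j\ge1/(2\sqrt d)$, all coordinates of $\tilde\phi$ are positive for large $n$. Its normalization is then the long-only sample-optimal portfolio. Hence $E(L^{\rm pool}_n-\tilde L)^2=O(n^{-3})$ uniformly on the support of $\lambda$, and (ii) follows. ∎

### E. Proofs of Corollary 1 and Proposition 3

*Corollary 1.* Theorem 1 or Theorem 3 gives $\liminf\sup_UW_n/v\ge1$. Proposition 2 gives $N_0^2\operatorname{Var}_\theta L_n^{\rm NT}\to v$ uniformly on $U$. Together these prove the inequality.

By (4) and the analogous moment bound for the other sources, screening selects exactly $\mathcal D$ with probability $1-O(n^{-3})$, uniformly on $U$. Thus $n^2E(L_n-L_n^{\rm pool})^2\to0$ uniformly, and Proposition 2 gives equality. ∎

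*Proposition 3.* The final portfolio is a convex combination of consistent portfolios, so it is asymptotically optimal. Put $Y_n=n(L_n-L_n^{\rm pool})$. By Theorem 1 and Fatou's lemma, it suffices to show that $\liminf\operatorname{Var}_\theta Y_n>0$ at each regular $\theta$.

Choose a direction $g\in\mathbb R^q$ in which the derivative of $\phi^*\circ\tau^{-1}$ at $\tau(\theta)$ is a nonzero vector $z$. Fix a small $\eta>0$. For $t\in\{0,1\}$, let $B_t$ be the event that

- the average of $T$ in every target block is within $\eta/\sqrt n$ of $\tau$, and
- the average of $T$ in every source block is within $\eta/\sqrt n$ of $\tau+tg/\sqrt n$.

Both events have positive limiting probability, by independence and the central limit theorem. On either event and for large $n$, every portfolio used by the algorithm is supported on $\mathcal I$. So (1) applies, both at $\theta$ and at the target block estimates. The constants below do not depend on $\eta$.

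On $B_0$, all these portfolios and the pooled one are within $C\eta/\sqrt n$ of $\phi^*$. Hence $|Y_n|\le C\eta^2$.

On $B_1$, note that maximizing the validation criterion is the same as minimizing the sum of the shortfalls from each block's maximum sample Sharpe ratio. Putting all weight on the target makes this sum at most $C\eta^2/n$, so the same bound holds for $\hat w$. Applying (1) to the first summand gives

$$
\Big\|\sum_m\hat w_m\hat\phi_{m,1}-\phi^*\Big\|\le C\eta/\sqrt n .
$$

The vector inside the norm equals $(1-\hat w_0)z/\sqrt n+O(\eta/\sqrt n)$, so $1-\hat w_0\le C\eta$. The final portfolio is therefore within $C\eta/\sqrt n$ of $\phi^*$. The pooled portfolio, by contrast, equals

$$
\phi^*+\frac M{M+1}\frac z{\sqrt n}+O(\eta/\sqrt n).
$$

By (1), there is $c>0$, independent of all small $\eta$, such that $Y_n\ge c-C\eta^2$ on $B_1$.

Choose $\eta$ so small that $Y_n\le c/3$ on $B_0$ and $Y_n\ge2c/3$ on $B_1$. Then $\operatorname{Var}_\theta Y_n\ge(c/6)^2\min\{P(B_0),P(B_1)\}$, which is bounded away from zero. ∎
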